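# A Relaxation Method for Systems of Smooth Convex Inequalities with Cost Governed by the Solution Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $m$ inequalities whose left-hand sides are convex and have $L$-Lipschitz gradients. Suppose that the solution set contains a ball of radius $\rho$ in an affine subspace of codimension $k$, centered within distance $R$ of the starting point. We give a randomized method that reduces all residuals to $2\varepsilon$ in $1+k+(R/\rho)^{2/3}+\sqrt{LR^2/\varepsilon}$ queries, up to a polylogarithmic factor. A query returns the residuals, their derivatives in one direction, and one weighted sum of gradients. The dimension does not enter the bound. The number of inequalities and the size of their gradients enter only the logarithm. Only queries are counted, not the auxiliary computations.

This note concerns the cost of finding an approximate solution, or an approximate nonnegative solution, of the system

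$$f_j(x)\le 0\qquad (j=1,\dots,m). \tag{1}$$

The $f_j$ are convex on $\mathbb R^n$ and have $L$-Lipschitz gradients; for a linear system $L=0$. Eremin [1] proved the convergence of two relaxation processes for (1). Each of their steps uses the residuals and one gradient, or one weighted sum of gradients. We also allow a directional derivative. A *query* with a point $x$, weights $c_j$ and a direction $e$ returns

$$\{f_j(x)\}_{j=1}^m,\qquad \sum_j c_j\nabla f_j(x),\qquad \{(\nabla f_j(x),e)\}_{j=1}^m .$$

For a linear system these are products with the matrix and its transpose. In general, automatic differentiation gives them for a bounded multiple of the cost of the residuals. Computations between queries are exact and are not counted.

The favorable case in the theory of relaxation methods [1, 2] is that of an $n$-dimensional solution set. We show that each missing dimension costs only polylogarithmically many additional queries. Fix a starting point $x_0$ and numbers $R,\varepsilon>0$. Our assumption is the following.

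$(*)$ *There are a point $x^*$ with $|x^*-x_0|\le R$, a linear subspace $V$ of dimension at most $k$, and a number $\rho>0$ such that*

$$f_j(x^*)+\rho\operatorname{dist}(\nabla f_j(x^*),V)\le\varepsilon\qquad(j=1,\dots,m).$$

By convexity, $(*)$ holds whenever all residuals are at most $\varepsilon$ on the ball $\{x^*+y:\ y\perp V,\ |y|\le\rho\}$. The main result, Theorem 1, bounds the number of queries under $(*)$. Its method does not need to know $V$, $k$, $\rho$ or $L$.

**I.** We first prove two auxiliary lemmas, then define the process and establish its basic property.

For $\sigma\in\mathbb R^m$ put $\sigma_0=0$ and

$$S(\sigma)=\ln\sum_{j=0}^m e^{\sigma_j},\qquad \pi_j(\sigma)=e^{\sigma_j-S(\sigma)}\quad(j=0,\dots,m).$$

The function $S$ is convex and increasing, and $S(\sigma)\ge\max_{j\ge0}\sigma_j\ge0$. Sums without stated limits run over $j=1,\dots,m$. The symbol $P_X$ denotes projection onto $X$.

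**Lemma 1.** *Let $\sigma,\mu,\tau,q\in\mathbb R^m$ with $0\le q_j\le1$ and $|\tau_j|\le\sqrt{q_j}/10$. Let $\theta,\lambda\in(0,\frac12]$, $\pi=\pi(\sigma)$ and $p=\pi(\mu)$. Then*

$$\begin{aligned}S\big((1-\lambda)\sigma+\lambda(\mu+\tau)-q\big)\le{}&(1-\lambda\theta)S(\sigma)+\lambda\theta\ln(m+1)\\&+\lambda\sum_j p_j\big(\mu_j+\tau_j-(1-\theta)\sigma_j\big)-\frac\lambda5\sum_j|p_j-\pi_j|\sqrt{q_j}.\end{aligned}$$

*Proof.* We have $e^{-q_j}\le1-q_j/2$ and
$e^{\tau_j-q_j}\le(1+\tau_j+\tau_j^2)(1-q_j/2)\le1+\tau_j-q_j/4$. Therefore

$$S(\sigma-q)\le S(\sigma)-\tfrac12(\pi,q),\qquad S(\mu+\tau-q)\le S(\mu)+(p,\tau)-\tfrac14(p,q).$$

Let $I=\sum_{j=0}^m p_j\ln(p_j/\pi_j)$. The entropy of $p$ is at most $\ln(m+1)$, and it equals both $S(\mu)-(p,\mu)$ and $S(\sigma)-(p,\sigma)-I$. Hence

$$S(\mu)\le(p,\mu-(1-\theta)\sigma)+(1-\theta)(S(\sigma)-I)+\theta\ln(m+1).$$

Convexity of $S$ now gives the assertion with its last term replaced by $-\frac\lambda4\big(I+(p+\pi,q)\big)$. Finally, the Cauchy inequality and the standard bound $\sum(\sqrt{p_j}-\sqrt{\pi_j})^2\le I$ give

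$$\sum_j|p_j-\pi_j|\sqrt{q_j}\le\sqrt{2I\cdot(p+\pi,q)}\le I+(p+\pi,q).\qquad\blacksquare$$

Fix a subspace $V$. Call a vector $g$ *exceptional* for a subspace $U$ if

$$\operatorname{dist}(g,U)>3\operatorname{dist}(g,V)+1.$$

**Lemma 2.** *Let $U_1\subset U_2\subset\cdots$ be subspaces, and let $g_i\in U_{i+1}$ satisfy $|g_i|\le\Gamma$, where $\Gamma\ge1$. Then $g_i$ is exceptional for $U_i$ for at most $\dim V\cdot\log_2(3\Gamma)$ indices $i$.*

*Proof.* The quadratic forms $\phi_i(y)=\operatorname{dist}(y,U_i)^2+|y|^2/(4\Gamma^2)$ on $V$ are positive definite, and $\phi_{i+1}\le\phi_i$. Suppose that $g_i$ is exceptional, and put $y=P_Vg_i$ and $\delta=|g_i-y|$. Then

$$\phi_{i+1}(y)\le\delta^2+\tfrac14,\qquad \phi_i(y)>(2\delta+1)^2\ge4\phi_{i+1}(y).$$

Diagonalizing the two forms simultaneously, we obtain $\det\phi_{i+1}\le\frac14\det\phi_i$. On the other hand, $\det\phi_1/\det\phi_i\le(1+4\Gamma^2)^{\dim V}$ for every $i$. $\blacksquare$

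For the rest of this section the problem is normalized. Let $N$ be a positive integer, let $L=N^2$, and let $|\nabla f_j(0)|\le G$ for all $j$. Let $Q$ be a known closed convex subset of the unit ball with $0\in Q$. We assume:

$(**)$ *There are $x^*\in Q$ and a subspace $V$ with $\dim V\le N$ such that $f_j(x^*)+N^{-3/2}\operatorname{dist}(\nabla f_j(x^*),V)\le0$ for all $j$.*

We shall use the standard inequalities ([3], Theorem 2.1.5)

$$\frac{|\nabla f_j(y)-\nabla f_j(x)|^2}{2L}\le f_j(y)-f_j(x)-(\nabla f_j(x),y-x)\le\frac L2|y-x|^2. \tag{2}$$

Put $\Lambda=\lceil C_0\ln(2mN(1+G))\rceil$ and

$$K=\Lambda^2N,\quad T=\Lambda K,\quad\theta=\frac1K,\quad r=\theta^{3/2},\quad\omega=10r,\quad\eta=\frac1{4T},\quad\alpha=\frac\Lambda4 .$$

Then $\omega=10\Lambda^{-3}N^{-3/2}$, $\theta=4\Lambda\eta$ and $Lr^2=4\eta\Lambda^{-3}$. So for a sufficiently large absolute constant $C_0$ we have $\Lambda\ge40$ and

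$$9\Lambda\omega\le N^{-3/2},\quad30\theta\Lambda\le1,\quad121\Lambda^2L\omega^2\le\eta,\quad25Lr^2+\theta(3\Lambda\omega+\Lambda\eta+\eta)\le\eta, \tag{3}$$

$$\ln(m+1)\le\alpha,\qquad\log_2(3G+3L)\le\Lambda,\qquad\max\{20m(T+1),\,4G+2\}\le e^{\Lambda/5}. \tag{4}$$

The state of the process consists of points $u,z\in Q$, a level $t>0$, a subspace $U$, and, for each $j$, a vector $a_j\in U$ and numbers $s_j>0$, $d_j\ge0$. Write

$$E_j=\nabla f_j(u)-a_j,\qquad e_j=\frac{E_j}{s_j},\qquad\sigma_j=\Lambda+\frac{f_j(u)+9\Lambda d_j-t}{s_j}.$$

The vector $a_j$ is an estimate of the gradient, and $d_j$ records how much that gradient has recently changed. Each inequality is measured in its own unit $s_j$, which tracks the error $\omega|E_j|$. The numerators in $\sigma_j$ will stay negative, so a better estimate can only decrease $\sigma_j$. Meanwhile the level $t$ is driven down.

The norms $|E_j|$ are estimated by a *measurement*. We draw fresh independent standard Gaussian vectors $\xi_1,\dots,\xi_\Lambda$ and compute, with $\Lambda$ queries, the numbers

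$$\hat s_j=\eta+2\omega\Big(\frac1\Lambda\sum_{i=1}^\Lambda(E_j,\xi_i)^2\Big)^{1/2}.$$

The measurement is *correct* if $\omega|E_j|\le\hat s_j\le3\omega|E_j|+\eta$ for all $j$. By the Chernoff bound, $\chi^2_\Lambda/\Lambda$ lies outside $[\frac14,\frac94]$ with probability at most $2e^{-\Lambda/5}$. By (4), $T+1$ successive measurements are therefore all correct with probability at least $9/10$.

Initially $u=z=0$, $t=2G+1$, $U=\{0\}$, $a_j=0$, $d_j=0$ and $s_j=\hat s_j$. The process makes $T$ steps of the following form, in which new values are marked by $+$.

1) Put $x=u+\theta(z-u)$ and

$$D_j=f_j(u)-f_j(x)-(\nabla f_j(x),u-x),\qquad\beta_j=\tfrac18D_j+5Lr^2,$$

$$\mu_j(h)=\Lambda+\frac{f_j(x)+(a_j,h)+\beta_j+9\Lambda(1-2\theta)d_j-(1-\theta)t-\eta}{s_j}.$$

2) Put $\pi=\pi(\sigma)$ and $g=\sum\pi_je_j$. Solve the explicitly given convex problem

$$\min\{S(\mu(h))+(g,h):\ h=\theta(w-z),\ w\in Q,\ \tfrac12|h|^2\le\tfrac12r^2\}.$$

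Let $w,h$ be a solution, and put $\mu=\mu(h)$ and $p=\pi(\mu)$. Slater's condition holds at $w=z$, so there is a multiplier $\nu\ge0$ with

$$\nu(r-|h|)=0,\qquad\Big(\sum_j\frac{p_ja_j}{s_j}+g+\nu h,\ y-w\Big)\ge0\quad(y\in Q). \tag{5}$$

3) Make the relaxation step

$$v=\sum_j\frac{p_j(\nabla f_j(x)-a_j)}{s_j}-g-\nu h,\qquad\lambda=\Big(2+\frac{\sqrt\theta\,|v|}\alpha\Big)^{-1},$$

$$z^+=P_Q\Big(z-\frac{\lambda\theta}\alpha v\Big),\qquad u^+=u+\lambda(x+h-u),\qquad t^+=(1-\lambda\theta)t+2\eta .$$

Since $x+h=(1-\theta)u+\theta w$, we have $u^+\in Q$.

4) Draw an index $i\in\{0,\dots,m\}$ with probabilities $p_i$, and interpret $\nabla f_0$ as $0$. Let $H$ be spanned by the projections onto $U$ and onto $U^\perp$ of the three vectors

$$h,\qquad\zeta=\sum_j(p_j-\pi_j)e_j,\qquad\nabla f_i(x).$$

On every $K$-th step, also add the whole of $U$ to $H$. Put

$$U^+=U+H,\qquad a_j^+=a_j+P_HE_j,\qquad q_j=\min\{1,\omega^2|P_He_j|^2\}.$$

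5) Put $J_j=(1-\lambda)f_j(u)+\lambda f_j(x+h)-f_j(u^+)\ge0$ and $\delta_j=2\omega\sqrt{LJ_j}$. Make a measurement $\hat s^+_j$ of the errors $E_j^+=\nabla f_j(u^+)-a_j^+$, and put

$$d_j^+=(1-2\lambda\theta)d_j+\delta_j,\qquad s_j^+=\min\{(1-q_j/2)s_j+\delta_j,\ \hat s_j^+\}.$$

One query per basis vector of $H$ gives $P_HE_j$ for all $j$ at once. We have $\dim H\le6$, except on $\Lambda$ steps, where $\dim H\le3T$. The rest of a step takes $\Lambda+O(1)$ queries. Thus the process uses $O(\Lambda T)=O(N\Lambda^4)$ queries. It is well defined, at the same cost, even if the assumptions involving $N$ fail.

**Lemma 3.** *If all measurements are correct, then every state satisfies*

$$\omega|E_j|\le s_j\le3\omega\operatorname{dist}(\nabla f_j(u),U)+9d_j+\eta. \tag{6}$$

*Proof.* Linearize $f_j$ at $u^+$. Since $\lambda\le\frac12$, inequality (2) gives $J_j\ge|\nabla f_j(u^+)-\nabla f_j(u)|^2/(4L)$, that is,

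$$\omega|\nabla f_j(u^+)-\nabla f_j(u)|\le\delta_j. \tag{7}$$

Put $E_j'=E_j-P_HE_j$. If $\omega|E_j|\le s_j$, then $q_j=\omega^2|P_He_j|^2$, and so

$$\omega|E_j'|\le s_j\sqrt{1-q_j}\le(1-q_j/2)s_j.$$

Together with (7), this proves the left inequality in (6) by induction.

The subspace $H$ is the sum of a subspace of $U$ and a subspace of $U^\perp$. Hence $|P_{U^+}E_j'|\le|P_UE_j|$, and $P_{U^+}E'_j=0$ on every $K$-th step. By (7), $\omega|P_UE_j|$ is therefore at most the sum of the last $K$ numbers $\delta_j$ (or of all of them, if there are fewer). Each of these enters $d_j$ with coefficient at least $(1-\theta)^{K-1}>\frac13$. Thus $\omega|P_UE_j|\le3d_j$.

Since $a_j\in U$, the component of $E_j$ orthogonal to $U$ has norm $\operatorname{dist}(\nabla f_j(u),U)$. The right inequality in (6) now follows from $s_j\le\hat s_j$. $\blacksquare$

**Lemma 4 (basic).** *Under $(**)$, with probability at least $4/5$, the final point $u\in Q$ satisfies $f_j(u)\le1$ for all $j$.*

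*Proof.* At a given step, let $b$ be the sum of $p_j$ over those $j$ for which $\nabla f_j(x)$ is exceptional for $U$. This is the conditional probability that the gradient drawn in 4) is exceptional. That gradient belongs to $U^+$ and has norm at most $G+L$. By Lemma 2 and (4), the sum of $b$ over all steps has expectation at most $N\Lambda$.

By Markov's inequality, with probability at least $4/5$ all measurements are correct and

$$\sum_{\text{steps}}\tfrac12\theta\Lambda b\le\tfrac12\theta\Lambda\cdot10N\Lambda=5. \tag{8}$$

Fix such an outcome. The rest of the proof is deterministic.

Consider one step, and write

$$\Delta_j=\nabla f_j(x)-\nabla f_j(u),\qquad\ell_j(y)=f_j(x)+(\nabla f_j(x),y-x),$$

$$\tau_j=(e_j,h),\qquad\bar\sigma=(1-\lambda)\sigma+\lambda(\mu+\tau)-q.$$

By (2), $|\Delta_j|^2\le2LD_j$, so

$$r|\Delta_j|+\tfrac12Lr^2\le\beta_j. \tag{9}$$

By (6), $r|P_He_j|=\sqrt{q_j}/10$. Since $h,\zeta\in H$, it follows that

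$$|\tau_j|\le\frac{\sqrt{q_j}}{10},\qquad r|\zeta|\le\frac1{10}\sum_j|p_j-\pi_j|\sqrt{q_j}. \tag{10}$$

a) *We estimate each inequality separately.* The definitions give

$$s_j\big(\mu_j+\tau_j-(1-\theta)\sigma_j\big)=\theta\Lambda(s_j-9d_j)+\ell_j(x+h)-(\Delta_j,h)+\beta_j-(1-\theta)f_j(u)-\eta .$$

Also

$$\ell_j(x+h)=(1-\theta)(f_j(u)-D_j)+\theta\ell_j(x^*)+\theta(\nabla f_j(x),w-x^*).$$

Using (9), we obtain

$$s_j\big(\mu_j+\tau_j-(1-\theta)\sigma_j\big)\le\theta(\nabla f_j(x),w-x^*)-2\beta_j+X_j, \tag{11}$$

where

$$X_j=\theta\big[\Lambda(s_j-9d_j)+\ell_j(x^*)\big]+4\beta_j-(1-\theta)D_j-\eta .$$

We have $\ell_j(x^*)\le f_j(x^*)\le0$ and $5\beta_j-(1-\theta)D_j\le25Lr^2\le\eta$. Hence $X_j\le\theta\Lambda s_j$ for every $j$.

We claim that $X_j\le0$ if $\nabla f_j(x)$ is not exceptional. For $y\perp V$ with $|y|\le9\Lambda\omega$, conditions $(**)$, (2) and (3) give

$$\ell_j(x^*+y)\le f_j(x^*+y)\le\tfrac12L|y|^2\le\eta.$$

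Maximizing over $y$ yields $\ell_j(x^*)\le\eta-9\Lambda\omega\operatorname{dist}(\nabla f_j(x),V)$. Since the gradient is not exceptional, (6) yields

$$s_j-9d_j\le9\omega\operatorname{dist}(\nabla f_j(x),V)+3\omega+3\omega|\Delta_j|+\eta .$$

The distances to $V$ cancel in $X_j$. Moreover, $3\theta\Lambda\omega|\Delta_j|\le r|\Delta_j|\le\beta_j$. Thus, by (3),

$$X_j\le\theta(3\Lambda\omega+\Lambda\eta+\eta)+25Lr^2-\eta\le0,$$

as claimed. Consequently

$$\sum_jp_jX_j/s_j\le\theta\Lambda b. \tag{12}$$

b) *We derive a Fejér-type inequality.* Put $\bar g=\sum p_j\nabla f_j(x)/s_j$. The first vector in the scalar product (5) is $\bar g-v$. Hence

$$\theta(\bar g,w-x^*)\le\theta(v,w-x^*)=\theta(v,z-x^*)+(v,h).$$

By (5), $\nu|h|^2=r|\nu h|$, and therefore

$$(v,h)\le r|v+\nu h|-r|\nu h|\le2r|v+\nu h|-r|v|.$$

Now $v+\nu h=\zeta+\sum p_j\Delta_j/s_j$. By (9) and (10),

$$\theta(\bar g,w-x^*)\le\theta(v,z-x^*)-r|v|+\frac15\sum_j|p_j-\pi_j|\sqrt{q_j}+2\sum_j\frac{p_j\beta_j}{s_j}.$$

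Substituting this, (11) and (12) into Lemma 1 gives

$$S(\bar\sigma)\le S(\sigma)+\lambda\theta\big(\alpha-S(\sigma)+\Lambda b\big)+\lambda\theta(v,z-x^*)-\lambda r|v|.$$

Projection onto $Q$ does not increase the distance to $x^*$, and $\lambda|v|\le\alpha/\sqrt\theta$. So

$$\frac\alpha2|z^+-x^*|^2\le\frac\alpha2|z-x^*|^2-\lambda\theta(v,z-x^*)+\frac12\lambda r|v|.$$

Define

$$W=S(\sigma)+\frac\alpha2|z-x^*|^2,\qquad\bar W=S(\bar\sigma)+\frac\alpha2|z^+-x^*|^2.$$

Add the last two inequalities and use $\lambda r|v|=\alpha\theta(1-2\lambda)$. The result is

$$\bar W\le W+\lambda\theta\big(2\alpha-S(\sigma)\big)-\tfrac12\alpha\theta+\tfrac12\theta\Lambda b. \tag{13}$$

c) *We show that the change of units does no harm:*

$$\text{if }\ \bar W\le\Lambda-2,\quad\text{then }\ W^+\le\bar W+1/T. \tag{14}$$

By (2) and (9), $f_j(x+h)\le f_j(x)+(\nabla f_j(u),h)+\beta_j$. By (3),

$$11\Lambda\delta_j\le J_j+121\Lambda^2L\omega^2\le J_j+\eta.$$

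The formulas in 3) and 5) therefore give

$$\begin{aligned}f_j(u^+)+9\Lambda d_j^+-t^+&\le s_j(\bar\sigma_j+q_j-\Lambda)-J_j+9\Lambda\delta_j-\eta\\&\le s_j(\bar\sigma_j+q_j-\Lambda)-2\Lambda\delta_j .\end{aligned}$$

Under the hypothesis of (14) we have $\Lambda-\bar\sigma_j\ge2$. The last expression is then at most

$$-(\Lambda-\bar\sigma_j)(1-q_j/2)s_j-2\Lambda\delta_j\le-\min\{\Lambda-\bar\sigma_j,\,2\Lambda\}\,s_j^+ .$$

Hence $\sigma_j^+\le\max\{\bar\sigma_j,-\Lambda\}$, and so $S(\sigma^+)\le S(\bar\sigma)+me^{-\Lambda}$. By (4), this proves (14).

d) *We sum over the steps.* Initially $f_j(0)\le f_j(x^*)+G\le G$ and $2\Lambda s_j\le G+1$. Hence $\sigma_j\le-\Lambda$, and $W\le1+\alpha/2$.

If $S(\sigma)\ge\alpha$, then (13) gives $\bar W\le W+\frac12\theta\Lambda b$. If $S(\sigma)<\alpha$, then $W<3\alpha$, because $|z-x^*|\le2$. In both cases

$$\bar W\le\max\{W,\,3\alpha+1\}+\tfrac12\theta\Lambda b .$$

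By (8), (14) and induction on the steps, $W$ and $\bar W$ never exceed $3\alpha+7\le\Lambda-2$. In particular, (14) applies at every step.

Now sum (13) and (14), using $S\ge0$ and $\theta T=\Lambda$:

$$0\le1+\frac\alpha2+2\alpha\theta\sum_{\text{steps}}\lambda-\frac{\alpha\Lambda}2+6 .$$

It follows that $\theta\sum\lambda\ge\Lambda/5$. By (4), the final level satisfies

$$t\le(2G+1)e^{-\Lambda/5}+2\eta T\le1 .$$

In the final state $\sigma_j\le W<\Lambda$, so $f_j(u)<t\le1$ for all $j$. $\blacksquare$

**II.** We return to the original scale. Let $G\ge\max_j|\nabla f_j(x_0)|$, and put

$$\kappa=\frac{LR^2}\varepsilon,\qquad N_*=1+k+\Big(\frac R\rho\Big)^{2/3}+\sqrt\kappa,\qquad\Lambda_*=\ln\Big(2mN_*\Big(1+\frac{GR}\varepsilon\Big)\Big).$$

**Theorem 1.** *There is a randomized method, with input $x_0,R,G,\varepsilon$ and $\gamma\in(0,\frac12]$, that has the following property. If the $f_j$ are convex with $L$-Lipschitz gradients and satisfy $(*)$, then with probability at least $1-\gamma$ it finds a point $x$ with $\max_jf_j(x)\le2\varepsilon$ within*

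$$C\Big(1+k+\Big(\frac R\rho\Big)^{2/3}+\sqrt{\frac{LR^2}\varepsilon}\Big)\,\Lambda_*^4\,\ln\frac1\gamma \tag{15}$$

*queries, where $C$ is an absolute constant.*

*Proof.* Pass to the functions $\big(f_j(x_0+Rx)-\varepsilon\big)/\varepsilon$, and let $Q$ be the unit ball. For every integer $N\ge N_*$ these functions satisfy the assumptions of section I, with $GR/\varepsilon$ in place of $G$.

For each of $N=1,2,4,\dots$ in turn, run the process $\lceil\ln(1/\gamma)\rceil$ times independently. Test each final point with one query, and stop at the first success. By Lemma 4, with probability at least $1-\gamma$ we stop no later than at the first $N\ge N_*$. Summing the costs up to this $N$ gives (15). $\blacksquare$

The method does not use $V$ or $\rho$, so (15) holds for the best choice of them.

For a solution $x^*$ of (1), let $k(\rho)$ be the rank of the gradients $\nabla f_j(x^*)$ of those inequalities that are violated somewhere within distance $\rho$ of $x^*$. For small $\rho$ it is at most the number of inequalities active at $x^*$.

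**Theorem 2.** *Let the $f_j$ be convex with $L$-Lipschitz gradients, and let (1) have a solution $x^*$ with $|x^*-x_0|\le R$.*

*a) For every $\rho>0$, the conclusion of Theorem 1 holds with $k=k(\rho)$. In particular, if $L>0$, it holds with $N_*=1+k(R\kappa^{-3/4})+2\sqrt\kappa$.*

*b) Suppose that the system is linear, that its solution set has dimension $n-k$, and that this set contains the ball of radius $\rho$ about $x^*$ in its affine hull. Then the conclusion holds with $N_*=1+k+(R/\rho)^{2/3}$, so that $\varepsilon$ enters only the logarithm.*

*Proof.* a) Let $V$ be spanned by the gradients in the definition of $k(\rho)$. For the corresponding indices, the distance in $(*)$ is zero. For every other index, convexity gives

$$f_j(x^*)+\rho|\nabla f_j(x^*)|\le\max_{|y|\le\rho}f_j(x^*+y)\le0.$$

b) Let $V$ be the orthogonal complement of the direction of the affine hull. $\blacksquare$

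**Remark 1.** Let $G_1$ bound the gradients within distance $2R$ of $x_0$. Up to logarithms, the earlier query bounds known to us are as follows.

| Method | Queries |
|---|---|
| Relaxation [1], with Polyak's estimate [4] | $(G_1R/\varepsilon)^2$ |
| Smoothing [5] | $\sqrt\kappa+G_1R/\varepsilon$ |
| Karmarkar, O'Carroll and Sidford [6], linear systems | $(G_1R/\varepsilon)^{2/3}$ |
| Full linearization [3, 7], or dual cutting planes [8] | $m\sqrt\kappa$ |
| Fomin and Gasnikov [9], stated with a condition number as $\kappa$ | $m+\sqrt{m\kappa}$ |
| Primal cutting planes [3] | $n$ |

Each of these contains a power of $m$, $n$ or $G_1R/\varepsilon$, whereas (15) contains none. Condition $(*)$ allows the inactive inequalities to have gradients of any rank, and the method is not told which inequalities are active.

For a linear system with $k=0$ and normalized rows, Theorem 2b follows from [6]. For $k>0$ the solution set has no interior, and the bound of [6] is a power of $1/\varepsilon$. The classical geometric convergence [2] then holds at a rate depending on Hoffman's constant, which does not occur in (15).

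**Remark 2.** Several devices in section I are borrowed:

- the function $S$ and the coupling of $u$ with $z$, from Nesterov [3, 5];
- the steps in a small ball and their damping, from Carmon and coauthors [10, 11];
- the correction $v$, from hybrid projection methods [12];
- the update of $a_j$, from Broyden [13];
- the principle that an error of the model is paid for by improving the model, from [6].

Sampling a constraint by its weight and bounding a determinant have precedents in [14] and [15]. To our knowledge, the new elements are the separate units $s_j$, which may shrink arbitrarily during an accelerated run, and the use of the convexity gaps $J_j$ to pay for their growth. They allow the narrow directions of the solution set to be found without restarting the process. This is why $k$ is added to the other terms of (15) instead of multiplying them.

**Remark 3.** For deterministic methods, each of the three terms $k$, $\sqrt\kappa$ and $(R/\rho)^{2/3}$ is known to be necessary up to logarithms. See [16] for the first two and [17] for the third. Our method is randomized, and we prove no lower bound for randomized methods. The constants and the power of the logarithm have not been optimized.

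**III.** We turn to nonnegative solutions. More generally, let $Y$ be a known closed convex set containing $x_0$, for example the nonnegative orthant. The constraints defining $Y$ are not counted in $k$, however many of them are active at $x^*$.

**Theorem 3.** *Let the assumptions of Theorem 1 hold with $x^*\in Y$.*

*a) A point as in Theorem 1 can be found in $Y$, with the same probability and the same bound (15).*

*b) Let $\varphi$ be another convex function with $L$-Lipschitz gradient and $|\nabla\varphi(x_0)|\le G$, included in the queries. Suppose that an integer $N\ge N_*+1$ is given, and put $\Lambda=\ln\big(2(m+1)N(1+GR/\varepsilon)\big)$. Then, with probability at least $1-\gamma$, one can find $x\in Y$ with*

$$\max_jf_j(x)\le2\varepsilon,\qquad\varphi(x)\le\varphi(x^*)+3\varepsilon$$

*in $O\big(N\Lambda^5\ln(\Lambda/\gamma)\big)$ queries.*

*Proof.* a) In the proof of Theorem 1, take for $Q$ the intersection of $(Y-x_0)/R$ with the unit ball.

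b) The number $\varphi(x^*)$ lies between

$$c_-=\varphi(x_0)-GR\qquad\text{and}\qquad c_+=\varphi(x_0)+GR+N^2\varepsilon.$$

For $c\ge\varphi(x^*)$, the system enlarged by the inequality $\varphi-c\le0$ satisfies $(*)$ once $\nabla\varphi(x^*)$ is added to $V$. To *test* a value $c$, run the process on this system $O(\ln(\Lambda/\gamma))$ times with the given $N$. The test succeeds if some final point has all residuals at most $2\varepsilon$.

Test $c_+$, and then bisect the interval. Replace $c_+$ by the midpoint after a success, and $c_-$ after a failure. After $O(\Lambda)$ tests, $c_+-c_-\le\varepsilon$. With probability at least $1-\gamma$, every test with $c\ge\varphi(x^*)$ succeeds. In that case $c_-\le\varphi(x^*)$ throughout, and the point found for the last $c_+$ has the required properties. $\blacksquare$

Part b), with $x^*$ an optimal point and $k=k(\rho)$, applies to smooth convex programs. It needs neither a Slater point nor a bound on the Lagrange multipliers.

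## REFERENCES

[1] I. I. Eremin, A relaxation method for solving systems of inequalities with convex functions on the left-hand sides, Dokl. Akad. Nauk SSSR, **160**, No. 5, 994 (1965).

[2] S. Agmon, Canad. J. Math., **6**, 382 (1954); T. S. Motzkin, I. J. Schoenberg, ibid., 393.

[3] Yu. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer (2004).

[4] B. T. Polyak, USSR Comput. Math. Math. Phys., **9**, No. 3, 14 (1969).

[5] Yu. Nesterov, Math. Program., **103**, 127 (2005).

[6] I. Karmarkar, L. O'Carroll, A. Sidford, Solving matrix games with near-optimal matvec complexity, arXiv:2601.02347 (2026).

[7] Z. Zhang, G. Lan, Solving convex smooth function constrained optimization is almost as easy as unconstrained optimization, arXiv:2210.05807.

[8] Y. Xu, First-order methods for problems with O(1) functional constraints can have almost the same convergence rate as for unconstrained problems, arXiv:2010.02282.

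[9] I. Fomin, A. V. Gasnikov, Saddle-point problems with a low-dimensional block do not need accurate inner solves, arXiv:2609.32441 (2026).

[10] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, K. Tian, Acceleration with a ball optimization oracle, NeurIPS (2020).

[11] Y. Carmon, D. Hausler, A. Jambulapati, Y. Jin, A. Sidford, Optimal and adaptive Monteiro–Svaiter acceleration, NeurIPS (2022).

[12] M. V. Solodov, B. F. Svaiter, J. Convex Anal., **6**, 59 (1999).

[13] C. G. Broyden, Math. Comp., **19**, 577 (1965).

[14] K. L. Clarkson, J. ACM, **42**, 488 (1995).

[15] J. Dunagan, S. Vempala, Math. Program., **114**, 101 (2008).

[16] A. S. Nemirovsky, J. Complexity, **8**, 153 (1992).

[17] G. Kornowski, O. Shamir, The oracle complexity of simplex-based matrix games, COLT (2025).
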